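\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{corollary*}{Corollary}
\theoremstyle{definition}
\newtheorem*{definition*}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\ii}{\mathsf{i}}
\newcommand{\Ext}{\mathrm{E}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\inter}{int}
\DeclareMathOperator{\diam}{diam}

\title{\bf Rudin's Extension Problem for Open Euclidean Sets\\
and Orthogonal Symmetries,\\ and the Role of Balls cross Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Continuous isotropic correlation functions extend from a ball to the whole
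space, and so do multiradial ones from a ball cross time. This paper determines
all extension theorems of this kind in Euclidean space. Let $D\subset\R^n$ be a
nonempty open set and $K$ a closed group of orthogonal matrices. We prove that
every continuous, real, $K$-invariant stationary correlation function on $D$
extends to $\R^n$ if and only if two conditions hold. First, $D$ lies in a
cylinder $B\times V^{\perp}$, with $B$ a ball in a $K$-invariant subspace $V$,
and is arbitrarily dense in arbitrarily long portions of it. Second, either
$\dim V\le1$ or all $K$-invariant functions are radial in $V$. The set $D$ is not
assumed bounded, connected, convex or invariant.

In particular, multiradial extension fails on the product of two balls, which
answers a question of Porcu, Feng, Emery and Peron. For bounded convex domains
we also find the exact range of lags over which extension is guaranteed. The
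main tool is a high frequency form of Turning Bands that applies to every
group $K$.
\end{abstract}

\section{Introduction}

\subsection{Extension Problems}

A stationary correlation model for data collected in a region $D\subset\R^n$ has
to be positive definite on $D$, and nowhere else. In practice the model is taken
from the classes of Bochner and Schoenberg, whose members are positive definite
on all of $\R^n$. The extension problem asks whether this practice leaves out
any valid model.

Nothing is left out on an interval \citep{krein} or on a strip
\citep[Chapter~4]{sasvari}. Some models are left out on a square
\citep{rudin63}, as they are on square grids \citep{calderon}. \citet{rudin70}
discovered that symmetry can restore the extension: an isotropic correlation
function on a ball always extends. \citet{gneiting} carried this over to
measurable functions and explained its meaning for geostatistics. \citet{porcu}
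obtained extensions of multiradial functions from a ball cross a Euclidean
space, under an integrability condition, and from a ball cross a sphere. They
left the product of two balls as an open problem.

\subsection{Domains and Symmetries}

Each of these results concerns one domain and one symmetry. Much less is known
about which domains admit an extension theorem. Without symmetry, the finite
subsets of $\Z$ and $\Z^2$ that do so are described by \citet{gabardo} and
\citet{naevdal}. Sufficient conditions on groups are given by \citet{timotin} and
\citet{levene}. \citet{jorgensen} give operator-theoretic criteria for the
extendability of an individual function. We know of no classification of the
domains in the presence of a symmetry, even for isotropy.

\subsection{Our Contribution}

We solve the classification problem for continuous real correlation functions,
for every nonempty open set $D\subset\R^n$ and every closed subgroup $K$ of
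$O(n)$. Theorem~\ref{main} shows that extension is always possible exactly when
$D$ fills, in a sense defined below, a ball cross a subspace, and the symmetry
forces radiality in the ball whenever the ball has dimension at least two.
Either factor may be trivial. Thus the theorems of Krein, of Rudin, and of
\citet{porcu} essentially exhaust the possibilities.

The positive half of Theorem~\ref{main} is a modest variation on \citet{porcu}.
The new part is the converse. Its difficulty is that the set of lags of $D$ may
have gaps, may be unbounded in an irregular way, and is folded by $K$. We remove
the group by working at high frequency near a generic orbit. This leaves an
extension problem without symmetry on the normal space to the orbit. We solve
that problem by studying arithmetic progressions of lags. The solutions on the
different normal spaces determine the set of lags, and the isodiametric
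inequality then determines $D$.

For a bounded convex open set in dimension $n\ge2$, Theorem~\ref{radius} says
how much of Rudin's theorem survives. Under isotropy, extension is guaranteed
for lags shorter than the diameter of the largest inscribed ball, and on no
longer range of lags. Under any group that is not transitive on spheres, it is
guaranteed on no range at all.

Section~\ref{back} fixes the notation. Section~\ref{ext} states the
classification and reduces it to a theorem on sets of lags, which is proved in
Section~\ref{tb}. Section~\ref{fields} treats random fields over space cross
time and over convex domains.

\section{Background and Notation}\label{back}

\subsection{Classes of Correlation Functions}

Throughout, $K$ is a closed subgroup of $O(n)$ that contains $-I$. The last
requirement costs nothing, because real correlation functions are even.
\emph{Invariant} means $K$-invariant. We write $X^\varepsilon$ for the open
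$\varepsilon$-neighborhood of a set $X$, $|X|$ for its volume, and $B_V(x,r)$ for
an open ball in a subspace $V$. In the space $\{0\}$, every ball is $\{0\}$ and
has volume one. The Fourier transform is
$\widehat u(\xi)=\int u(x)\e^{-\ii\langle x,\xi\rangle}\dd x$.

A function $\varphi$ is \emph{positive definite on $X$} if the matrix
$(\varphi(x-y))$ is positive semidefinite whenever $x,y$ run through a finite
subset of $X$. The \emph{set of lags} of a nonempty open set $D$ is
\[
U(D)=\{k(x-y):\ k\in K,\ x,y\in D\}.
\]
It is an invariant open neighborhood of the origin. The class $\cP(D,K)$ consists
of the continuous invariant functions $\varphi:U(D)\to\R$ that are positive
definite on $D$ and satisfy $\varphi(0)=1$. Isotropy corresponds to $K=O(n)$, and
multiradiality to $K=O(d)\times O(d')$.

The pair $(D,K)$ has the \emph{extension property} if every member of $\cP(D,K)$
is the restriction of a member of $\cP(\R^n,K)$. It is enough to find any
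positive definite extension. Such an extension is continuous, being continuous
at the origin, and its average over $K$ is real and invariant.

\begin{definition*}
Let $V$ be an invariant subspace, and write $\R^n=V\times W$ with $W=V^\perp$.

(a) $V$ is \emph{radial} if $\dim V\le1$, or if $(v,w)$ and $(v',w)$ lie in the
same $K$-orbit whenever $\|v\|=\|v'\|$.

(b) Let $B$ be an open ball in $V$. A set $D$ \emph{fills} $B\times W$ if
$D\subset B\times W$ and, for every integer $j\ge1$, there is $w_j\in W$ with
$B\times B_W(w_j,j)\subset D^{1/j}$.
\end{definition*}

\subsection{The Theorems of Krein and Rudin}

\begin{theorem}[\citealp{krein,rudin70}]\label{KR}
Let $b$ be a continuous complex function on $B_V(0,\rho)$ that is positive
definite on $B_V(0,\rho/2)$. If $\dim V\le1$, or if $b$ is radial, then $b$
extends to a continuous positive definite function on $V$.
\end{theorem}

\subsection{Smoothing and Principal Orbits}

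Our counterexamples are obtained by smoothing. For a real invariant distribution
$T$, put $Q(u)=\int(T*u)\,\overline u$. Let $\eta$ be a smooth radial probability
density supported in $\{\|x\|<\varepsilon\}$. Then $\varphi=\eta*\eta*T$ is
smooth, real and invariant, and
\begin{equation}\label{smooth}
\iint\varphi(x-y)\dd\mu(y)\dd\overline\mu(x)=Q(\eta*\mu)
\end{equation}
for every compactly supported complex measure $\mu$. In particular, $\varphi$ is
positive definite on $X$ if $Q\ge0$ on $C_c^\infty(X^\varepsilon)$.

Let $\mathfrak k$ be the Lie algebra of $K$. The normal space at $\xi$ to the
orbit $K\xi$ is
\[
N_\xi=\{x\in\R^n:\ \langle x,A\xi\rangle=0\text{ for all }A\in\mathfrak k\},
\]
and it contains $\xi$. We use two standard facts
\citep[Chapters IV and VI]{bredon}. The \emph{principal} points, whose
stabilizers act trivially on their normal spaces, form a dense open set. Every
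orbit has an equivariant tubular neighborhood. Hence, for principal $\xi$, there
is a smooth, compactly supported, invariant map $\Phi:\R^n\to N_\xi$ with
\begin{equation}\label{Phi}
\Phi(k(\xi+y))=y\qquad\text{for all $k\in K$ and all small $y\in N_\xi$}.
\end{equation}

\section{The Extension Problem on Open Sets}\label{ext}

We begin with a statement that involves only lags. Let $\Lambda_0\subset\Lambda$
be closed invariant sets with $0\in\inter\Lambda_0$, and consider the following
property.

\medskip\noindent
$\Ext(\Lambda,\Lambda_0)$: \emph{if a bounded, smooth, real, invariant function
on $\R^n$ is positive definite on every set $X$ with $X-X\subset\Lambda$, then it
agrees on $\Lambda_0$ with a continuous positive definite function on $\R^n$.}

\begin{theorem}\label{lags}
Let $\Lambda$ be the closure of an invariant open neighborhood of the origin. If
$\Ext(\Lambda,\Lambda)$ holds, then
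$\Lambda=\overline{B_V(0,\rho)}\times V^\perp$ for a radial subspace $V$ and some
$\rho>0$.
\end{theorem}

The proof occupies Section~\ref{tb}. Here we deduce the main result.

\begin{theorem}\label{main}
Let $D$ be a nonempty open subset of $\R^n$. The pair $(D,K)$ has the extension
property if and only if $D$ fills $B\times V^\perp$ for a radial subspace $V$ and
an open ball $B\subset V$.
\end{theorem}

\begin{proof}
\emph{Sufficiency.} Put $W=V^\perp$, translate $D$ so that $B=B_V(0,\rho/2)$, and
let $\varphi\in\cP(D,K)$. Every point of $B\times W$ is a limit of points
$x_j\in D-w_j$. So $U(D)$ is a dense subset of $B_V(0,\rho)\times W$. Let
$\omega(t)$ be the supremum of $(2-2\varphi(z))^{1/2}$ over $z\in U(D)$ with
$\|z\|\le t$. Positive definiteness gives
\[
|\varphi(x-y)-\varphi(x'-y')|\le\omega(\|x-x'\|)+\omega(\|y-y'\|),
\qquad x,y,x',y'\in D.
\]
For $z,z'\in U(D)$, approximate $\pm z/2$ and $\pm z'/2$ by points of $D-w_j$.
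This yields $|\varphi(z)-\varphi(z')|\le2\omega(\|z-z'\|)$. Thus $\varphi$ extends
continuously to $B_V(0,\rho)\times W$. By the same approximation it is positive
definite on $B\times W$. It is radial in $v$ if $\dim V\ge2$.

We now use the partial Fourier transform, as \citet{porcu} do, in a periodic
form. Identify $W$ with $\R^p$ and set
\[
\varphi_j(v,w)=\sum_{l\in\Z^p}\varphi(v,w+jl)\,\e^{-\|w+jl\|^2/j}.
\]
Then $\varphi_j\to\varphi$ pointwise. The Fourier coefficients of $\varphi_j$
in $w$ are
\[
b_\tau(v)=j^{-p}\int_W\varphi(v,w)\,\e^{-\|w\|^2/j}\,
\e^{-\ii\langle\tau,w\rangle}\dd w,\qquad \tau\in(2\pi/j)\Z^p.
\]
Each $b_\tau$ is continuous. It is positive definite on $B$, because a continuous
integrable positive definite function on $W$ has a nonnegative Fourier
transform. Also $\sum_\tau b_\tau(0)=\varphi_j(0,0)$, since a continuous periodic
function with nonnegative coefficients has an absolutely convergent Fourier
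series. Extend each $b_\tau$ to $V$ by Theorem~\ref{KR}. Then
$\sum_\tau b_\tau(v)\e^{\ii\langle\tau,w\rangle}$ is a positive definite extension
of $\varphi_j$, bounded by $\varphi_j(0,0)$. Any cluster point of these
extensions for pointwise convergence is a positive definite extension of
$\varphi$.

\emph{Necessity.} Let $\Lambda$ be the closure of $U(D)$. The extension property
implies $\Ext(\Lambda,\Lambda)$. By Theorem~\ref{lags},
$\Lambda=\overline{B_V(0,\rho)}\times W$ with $V$ radial and $W=V^\perp$. Let
$D_V$ be the projection of $D$ on $V$, which has diameter at most $\rho$, and let
$B_0=B_V(0,\rho/2)$. For $\varepsilon,R>0$, put
\[
\theta=\sup_{w\in W}\frac{|D^\varepsilon\cap(V\times B_W(w,R))|}{|B_W(0,R)|}.
\]
We claim that $\theta\ge|B_0|$.

Let $\kappa$ be the uniform probability density on $B_W(0,R)$, and put
$\mathcal Au(w)=\iint u(v,w')\kappa(w-w')\dd v\dd w'$. For
$u\in C_c^\infty(D^\varepsilon)$, the Cauchy--Schwarz inequality gives
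$|\mathcal Au|^2\le\theta\,\mathcal A(|u|^2)$. Hence
\[
Q(u)=\theta\|u\|_2^2-\|\mathcal Au\|_2^2\ge0 .
\]
This is the form of the invariant distribution
$\theta\delta_0-(\kappa*\kappa)(w)$. Its smoothing $\varphi$ is positive definite
on $D$, so it agrees on $\Lambda$ with a positive definite function on $\R^n$.
Therefore $\varphi$ is positive definite on $B_0\times W$. Apply \eqref{smooth}
to the indicator function $u$ of $B_0\times B_W(0,R')$. We have
$\|\eta*u\|_2\le\|u\|_2$, and $\mathcal A(\eta*u)=|B_0|$ on
$B_W(0,R'-R-\varepsilon)$. Thus
\[
\theta\,|B_0|\,|B_W(0,R')|\ge|B_0|^2\,|B_W(0,R'-R-\varepsilon)|,
\]
and the claim follows as $R'\to\infty$.

Since $\theta\le|D_V^\varepsilon|$ for every $\varepsilon$, the closure of $D_V$
has volume at least $|B_0|$. Among convex bodies of a given diameter, only the
ball has maximal volume. So the closed convex hull of $D_V$ is the closure of a
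translate $B$ of $B_0$. As $D$ is open, $D\subset B\times W$.

Finally, fix $R$ and let $\varepsilon\to0$. By the claim, there are
$w_\varepsilon\in W$ such that the volume of
$(B\times B_W(w_\varepsilon,R))\setminus D^\varepsilon$ tends to zero. A point of
this cylinder at distance at least $\varepsilon_0>0$ from $D$ would keep that
volume bounded below. Hence
$B\times B_W(w_\varepsilon,R)\sub D^{\varepsilon_0}$ for small $\varepsilon$,
and $D$ fills $B\times W$.
\end{proof}

Radiality is stronger than transitivity of $K$ on the spheres of $V$. For
example, let $SO(2)$ rotate both factors of $\R^2\times\R^2$ by the same angle.
The only radial subspace is then $\{0\}$, so a disc cross a plane does not have
the extension property for this group.

\section{Turning Bands at High Frequency}\label{tb}

The Turning Bands operator of \citet{matheron} relates isotropic correlations in
$\R^n$ to correlations on a line, and that line is the normal space to an orbit
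of $O(n)$. We prove an asymptotic version for an arbitrary group, which keeps
track of individual lags. Fix a principal point $\xi_0$, and write
\[
N=N_{\xi_0},\qquad O=N\cap\inter\Lambda_0 .
\]
A set $X$ \emph{avoids} $S$ if $(X-X)\cap S=\emptyset$. We call
$c:N\to\mathbb C$ \emph{admissible} if it has finite support, satisfies
$c(-\gamma)=\overline{c(\gamma)}$, and there is a finite set
$S\subset N\setminus\Lambda$ such that $c$ is positive definite on every subset of
$N$ that avoids $S$. No invariance is required of $c$.

\subsection{Removing the Group}

\begin{lemma}\label{transfer}
Assume $\Ext(\Lambda,\Lambda_0)$. Every admissible $c$ agrees on $O$ with a
positive definite function on $N$, not necessarily continuous.
\end{lemma}

\begin{proof}
Let $F(y)=\sum_\gamma F_\gamma\e^{\ii\langle\gamma,y\rangle}$ be a nonnegative
trigonometric polynomial on $N$ with frequencies in $O$. We shall prove that
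\begin{equation}\label{pairing}
\sum_\gamma F_\gamma\,c(\gamma)\ge0 .
\end{equation}
This suffices. Indeed, the constant $1$ is one of these polynomials, so by the
M.~Riesz extension theorem the functional in \eqref{pairing} extends to a
positive functional on all trigonometric polynomials. Its values on the
exponentials form the required function.

\emph{Step 1: a spectral density.} Take $\Phi$ as in \eqref{Phi}, and let
$L_z:N\to\R^n$ be the transpose of its differential at $z$. Then
$L_{k\xi_0}\gamma=k\gamma$. Since $\Lambda$ and $\Lambda_0$ are invariant, we can
choose $\varepsilon>0$ and a nonzero, smooth, invariant $\beta\ge0$, supported
near $K\xi_0$, with the following properties. For $z$ in the support of $\beta$,
the map $L_z$ is injective, and
\begin{equation}\label{margins}
\dist(L_z\gamma,\Lambda)>4\varepsilon\ \text{ if }\gamma\in S,
\qquad
\dist(L_z\gamma,\R^n\setminus\Lambda_0)>\varepsilon\ \text{ if }F_\gamma\ne0 .
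\end{equation}
Put $P(y)=\sum_\gamma c(\gamma)\e^{-\ii\langle\gamma,y\rangle}$. For fixed
$\delta>0$ and large $\lambda$, define the bounded, real, invariant function
\[
f(\xi)=\delta+\beta(\xi/\lambda)\,P\big(\lambda\Phi(\xi/\lambda)\big).
\]

\emph{Step 2: positivity for a linear phase.} Let $X-X\subset\Lambda$ and
$g\in C_c^\infty(X^{2\varepsilon})$. Let $y_0\in N$, and let $L=L_z$ with $z$ in
the support of $\beta$. We show that
\begin{equation}\label{linear}
\int P(y_0+L^{\top}\xi)\,|\widehat g(\xi)|^2\dd\xi\ge0 .
\end{equation}
The function $c'(\gamma)=c(\gamma)\e^{-\ii\langle\gamma,y_0\rangle}$ is positive
definite on the same sets as $c$. Its support generates a free abelian group of
finite rank. Let $\Gamma_j$ be cubes exhausting this group. By Plancherel's
theorem, the left side of \eqref{linear} is $(2\pi)^n$ times
\[
\sum_\gamma c'(\gamma)\int g(x-L\gamma)\overline{g(x)}\dd x
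=\lim_{j\to\infty}\frac1{\#\Gamma_j}\int\sum_{\alpha,\alpha'\in\Gamma_j}
c'(\alpha-\alpha')\,\overline{g(x+L\alpha)}\,g(x+L\alpha')\dd x .
\]
For each $x$, the set $\{\alpha:g(x+L\alpha)\ne0\}$ avoids $S$ by
\eqref{margins}. So the last integrand is nonnegative.

\emph{Step 3: positivity for $f$.} We use wave packets, in the manner of
\citet{cordoba}. Fix a smooth $\chi$ supported in $\{\|x\|<\varepsilon\}$ with
$\int|\widehat\chi|^2=1$. For $u\in C_c^\infty(X^\varepsilon)$ and $a\in\R^n$,
define $u_a$ by $\widehat u_a(\xi)=\widehat u(\xi)\widehat\chi(\xi-a)$. Then
$u_a\in C_c^\infty(X^{2\varepsilon})$, and
$\int|\widehat u_a(\xi)|^2\dd a=|\widehat u(\xi)|^2$. With $z=a/\lambda$, set
\[
f_a(\xi)=\delta+\beta(z)\,P\big(\lambda\Phi(z)+L_z^{\top}(\xi-a)\big).
\]
Taylor's formula gives
$|f(\xi)-f_a(\xi)|\le C\lambda^{-1}(\|\xi-a\|+\|\xi-a\|^2)$. Since $\widehat\chi$
decays rapidly, \eqref{linear} yields
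\[
\int f\,|\widehat u|^2\dd\xi
\ge\iint f_a\,|\widehat u_a|^2\dd\xi\dd a-\frac{C'}\lambda\|\widehat u\|_2^2
\ge\Big(\delta-\frac{C'}\lambda\Big)\|\widehat u\|_2^2 ,
\]
where $C'$ does not depend on $X$, $u$ or $\lambda$. Let $\eta$ be a smooth radial
probability density supported in the unit ball, and put
\[
\varphi(x)=\int f(\xi)\,\widehat\eta(\xi/\lambda^2)^2\,
\e^{\ii\langle x,\xi\rangle}\dd\xi .
\]
For large $\lambda$, \eqref{smooth} shows that $\varphi$ is positive definite on
every $X$ with $X-X\subset\Lambda$. By hypothesis it agrees on $\Lambda_0$ with a
continuous positive definite $\psi$. Both functions are bounded by
$C\lambda^{2n}$.

\emph{Step 4: testing the extension.} Let
$H(\xi)=\beta(\xi/\lambda)F(\lambda\Phi(\xi/\lambda))$. Since $H\ge0$, Bochner's
theorem gives $\int\widehat H\psi\ge0$. Now
\[
\widehat H(x)=\lambda^n\sum_\gamma F_\gamma\int\beta(z)\,
\e^{\ii\lambda(\langle\gamma,\Phi(z)\rangle-\langle x,z\rangle)}\dd z .
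\]
The phase has gradient $L_z\gamma-x$. For $x\notin\Lambda_0$, its length is at
least a constant times $1+\|x\|$, by \eqref{margins}. Repeated integration by
parts gives $|\widehat H(x)|\le C_q\lambda^{n-q}(1+\|x\|)^{-q}$ for such $x$ and
every $q$. Hence $\int\widehat H(\psi-\varphi)\to0$, and
$\liminf\lambda^{-n}\int\widehat H\varphi\ge0$. On the other hand,
\[
(2\pi\lambda)^{-n}\int\widehat H\varphi
=\int\beta(z)F(\lambda\Phi(z))\big(\delta+\beta(z)P(\lambda\Phi(z))\big)
\widehat\eta(z/\lambda)^2\dd z .
\]
The last factor tends to one uniformly on the support of $\beta$. As $L_z$ is
injective, the terms containing $\e^{\ii\lambda\langle\gamma,\Phi\rangle}$ with
$\gamma\ne0$ tend to zero. Therefore
\[
\delta F_0\int\beta+\sum_\gamma F_\gamma c(\gamma)\int\beta^2\ge0 .
\]
The function $\beta$ does not depend on $\delta$, so \eqref{pairing} follows.
\end{proof}

Our first use of Lemma~\ref{transfer} is the obstruction from sums of squares
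found by \citet{calderon} and \citet{rudin63}. The rescaling in the proof is a
familiar device; compare \citet{reznick}.

\begin{lemma}\label{lattice}
Assume $\Ext(\Lambda,\Lambda_0)$. Let $s_1,s_2\in N$ be linearly independent, with
$j_1s_1+j_2s_2\in O$ for all integers $|j_1|,|j_2|\le4$. Then $\Lambda$ contains
infinitely many points of $\Z s_1+\Z s_2$.
\end{lemma}

\begin{proof}
Identify the lattice with $\Z^2$. Suppose that its points in $\Lambda$ satisfy
$\|j\|_\infty\le\ell$, for an integer $\ell\ge4$. Let $\Sigma$ be the cone of sums
of functions $|q|^2$, where $q$ is a trigonometric polynomial with frequencies in
$\{0,\dots,\ell\}^2$. It is closed, since the constant term of such a sum is the
trace of its Gram matrix.

The polynomial $M(x_1,x_2)=x_1^4x_2^2+x_1^2x_2^4-3x_1^2x_2^2+1$ is nonnegative and
is not a sum of squares \citep{motzkin}. Put
$F_r(y)=M(r^{-1}\sin y_1,r^{-1}\sin y_2)$, and suppose that $F_r\in\Sigma$ for all
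$r>0$. Substitute $y_i=2\arctan(rx_i/2)$ and multiply by
$\prod_i(1+r^2x_i^2/4)^\ell$. We obtain sums of squares of polynomials of degree at
most $2\ell$, which converge to $M$ as $r\to0$. Such sums form a closed cone, so
this is impossible.

Thus some $F_r$ is separated from $\Sigma$ by a linear functional. In other
words, there is a Hermitian function $c$ on $\{\|j\|_\infty\le\ell\}$ that is
positive definite on $\{0,\dots,\ell\}^2$ and has negative pairing with the
coefficients of $F_r$. Extend $c$ by zero to $N$, and let
$S=\{j:\ell<\|j\|_\infty\le2\ell\}$. On a set avoiding $S$, the relation ``$x-y$ is
a lattice point with $\|x-y\|_\infty\le\ell$'' is an equivalence. Each class lies
in a translate of $\{0,\dots,\ell\}^2$, and $c$ vanishes between classes. So $c$ is
admissible. But $F_r\ge0$ has frequencies in $O$, contrary to \eqref{pairing}.
\end{proof}

\subsection{Progressions of Lags}

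In the rest of this section, $\Lambda_0=\Lambda$ satisfies the hypotheses of
Theorem~\ref{lags}.

We first dispose of boundary points. The map $(k,x)\mapsto kx$ from $K\times N$ to
$\R^n$ is a submersion at $(I,\xi_0)$. Hence it is a submersion at $(I,x)$ for all
$x$ outside a proper algebraic subset of $N$. Since $\partial\Lambda$ is invariant
and nowhere dense, $N\cap\partial\Lambda$ is nowhere dense in $N$. By Baire's
theorem, adding one generator at a time, we can construct a countable dense
$\Q$-subspace $G$ of $N$ that misses $\partial\Lambda$. Thus \emph{a point of $G$
lies either in $O$ or outside $\Lambda$}.

For $s,t\in G$ with $s\ne0$, a \emph{run} of the progression $t+\Z s$ is a maximal
nonempty set of consecutive terms that lie in $O$.

\begin{lemma}\label{runs}
(a) If $x\in G\cap O$ and $q\in\Q\cap[-1,1]$, then $qx\in O$.

(b) Let $s,t\in G$ and $m\ge2$. Suppose that $s,\dots,(m-1)s\in O$ and
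$ms\notin O$. If a run of $t+\Z s$ has at least $m-1$ terms, then it is the only
run.
\end{lemma}

\begin{proof}
Let $s$ and $m$ be as in (b). Put $c_0(0)=2\cos\frac\pi{m+1}$, $c_0(\pm s)=-1$,
and $c_0=0$ elsewhere. A finite set $X$ avoiding $\{ms\}$ splits into maximal
chains $x+s,\dots,x+ls$ with $l\le m$. The matrix of $c_0$ on $X$ is block
diagonal, and a chain of length $l$ contributes the eigenvalues
\[
2\cos\frac\pi{m+1}-2\cos\frac{i\pi}{l+1},\qquad i=1,\dots,l .
\]
So $c_0$ is admissible, and the nonzero eigenvalues have a positive lower bound
independent of $X$. The kernel is spanned by copies of the vector
$\mu_j=\sin\frac{j\pi}{m+1}$, $1\le j\le m$, placed on the chains of length $m$.

As in Carath\'eodory's treatment of singular Toeplitz matrices, the null vector
imposes a recurrence. If $\psi$ is positive definite on $N$ and
$\psi(js)=c_0(js)$ for $|j|<m$, the Cauchy--Schwarz inequality gives
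\begin{equation}\label{recurrence}
\sum_{j=1}^m\mu_j\,\psi(x+js)=0,\qquad x\in N .
\end{equation}
A solution of \eqref{recurrence} that vanishes at $m-1$ consecutive terms of a
progression with step $s$ vanishes on the whole progression. Let $\psi_0$ be the
function given by Lemma~\ref{transfer} for $c_0$.

Let $J$ be a finite run of $t+\Z s$ that is disjoint from $-J$ and from
$\{js:|j|<m\}$. We claim that
\begin{equation}\label{claim}
t+\Z s\ \text{ has no $m-1$ consecutive terms in }\ O\setminus(J\cup-J).
\end{equation}
Choose a root $\zeta\ne0$ of $\sum_j\mu_jz^j$. Since $\mu_j=\mu_{m+1-j}$, the
number $1/\zeta$ is also a root. Define $c_1(t+js)=\zeta^j$ on $J$,
$c_1(-x)=\overline{c_1(x)}$ for $x\in J$, and $c_1=0$ elsewhere. Let $S$ consist of
$ms$ and of the two terms of the progression adjacent to $J$.

Suppose that $X$ avoids $S$, and that it contains a chain $x+s,\dots,x+ms$ and a
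point $y$. The consecutive differences $x+js-y$ cannot cross an end of $J$ or of
$-J$. So they lie all in $J$, all in $-J$, or all outside both. In each case
$\sum_j\mu_jc_1(x+js-y)=0$. Thus the Hermitian matrix of $c_1$ on $X$ annihilates
the kernel of the matrix of $c_0$. Its norm is at most $\sum|c_1|$. Therefore
$c_0+\tau c_1$ is admissible for small $\tau>0$.

Let $\psi_\tau$ be the function given by Lemma~\ref{transfer} for $c_0+\tau c_1$.
Then $\psi_\tau-\psi_0$ satisfies \eqref{recurrence}, vanishes on
$O\setminus(J\cup-J)$, and does not vanish on $J$. This proves \eqref{claim}.

Take $t=0$. The progression $\Z s$ has the central run $\{js:|j|<m\}$. By
\eqref{claim}, it has no other finite run. Nor has it an infinite run, for
$\psi_0$ would vanish on that run and hence at the origin. This proves (a).
Indeed, suppose that $x\in O$ and $qx\notin O$ with $0<q<1$. Write both points as
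positive integer multiples of some $s\in G\cap O$. Then $x$ belongs to a
noncentral run of $\Z s$, which is impossible. Negative $q$ are covered by the
symmetry of $O$.

Part (b) follows from (a) if $t\in\Q s$. Let $t\notin\Q s$. For large $|j|$, the
point $m(t+js)/|j|$ is close to $\pm ms$, and so lies outside $\Lambda$. By (a),
$t+js\notin O$. Thus all runs are finite. Their negatives lie in a different
progression, so (b) follows from \eqref{claim}.
\end{proof}

\begin{lemma}\label{strip}
The closure $\overline O$ is either $N$ or a strip $\{x\in N:|h(x)|\le1\}$, where
$h$ is a nonzero linear form.
\end{lemma}

\begin{proof}
\emph{Step 1: joining distant lags.} Let $a,b\in G\cap O$ with $a-b\notin O$. Let
$i\ge1$ be the least integer for which $s=2^{-i}(a-b)$ lies in $O$.
Lemma~\ref{runs}(b) applies with $m=2$ and gives
\begin{equation}\label{join}
b+js\in O\quad\text{for }0\le j\le2^i,\qquad\text{in particular }\ \frac{a+b}2\in O .
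\end{equation}

\emph{Step 2: $\overline O+\overline O\subset16\,\overline O$.} We adapt the
classical proof that Sidon sets contain no long progressions. Suppose that
$a,b\in G\cap O$ and $(a-b)/16\notin O$. By Lemma~\ref{runs}(a), Step~1 applies
with $i\ge5$. So $O$ contains $t_j=b+2js$ for $0\le j\le15$. Again by
Lemma~\ref{runs}(a), $qs\notin O$ for rational $|q|\ge2$. Hence the set $S$ of
nonzero differences of the $t_j$ misses $\Lambda$, and $b\notin\Q s$. In
particular, the points $\pm t_j$ are distinct and nonzero.

Take the Rudin--Shapiro signs $\epsilon_j=\pm1$, which satisfy
$|\sum_{j=0}^{15}\epsilon_jz^j|\le\sqrt{32}$ for $|z|=1$ \citep{rudin59}. Put
$c(0)=1$, $c(\pm t_j)=\epsilon_j/2$, and $c=0$ elsewhere. A set that avoids $S$
contains, for each $x$, at most one point $x+t_j$ and at most one point $x-t_j$.
The matrix of $c$ on it is therefore diagonally dominant, and $c$ is admissible.
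Let $\psi$ be given by Lemma~\ref{transfer}. Bochner's theorem on the discrete
group $N$ yields
\[
8=\sum_{j=0}^{15}\epsilon_j\psi(t_j)\le\sqrt{32},
\]
a contradiction. The assertion follows from the symmetry of $O$ and the density
of $G$.

\emph{Step 3: the coarse shape.} By Lemma~\ref{runs}(a), $\overline O$ is
star-shaped about the origin. By Step~2,
$Z=\{x\in N:\R x\subset\overline O\}$ is a subspace, and
$Z+\frac1{16}\overline O\subset\overline O$. The projection of $\overline O$ on
$N\cap Z^\perp$ lies in $16\,\overline O$. If it were unbounded, a limiting
direction would belong to both $Z$ and $Z^\perp$. So $\dist(\cdot,Z)$ is bounded
on $\overline O$.

If $Z$ had codimension at least two in $N$, we could choose short vectors
$s_1,s_2\in G$ that are independent modulo $Z$. Only finitely many points of their
lattice would lie in $O$, and hence in $\Lambda$. This contradicts
Lemma~\ref{lattice}. If $Z=N$, we are done. Otherwise $Z$ is the kernel of a
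linear form $h$, which we normalize by $\sup_Oh=1$. Then $|h|<1$ on $O$, and there
is $\delta\in(0,1)$ such that every $x\in G$ with $|h(x)|<\delta$ lies in $O$.

\emph{Step 4: the exact shape.} Let $x\in G$ satisfy $(1-\delta)/2<h(x)<1/2$.
Choose $b\in G\cap O$ with $h(b)>h(x)+1/2$, and put $a=2x-b$. Then
$-\delta<h(a)<0$, so $a\in O$. Also $h(b-a)>1$, so $a-b\notin O$. By \eqref{join},
$x\in O$. Lemma~\ref{runs}(a) now shows that $O$ contains all points of $G$ with
$|h|<1/2$.

Finally, let $x\in G$ satisfy $1/2\le h(x)<1$. Choose $b\in G\cap O$ with
$h(b)>h(x)$, and an integer $j\ge1$ for which $s=(b-x)/j$ lies in $O$. Let $m$ be
the least positive integer with $ms\notin O$. Then $0<(m-1)h(s)<1$. So $x+\Z s$ has
$m-1$ consecutive terms with $|h|<1/2$. By Lemma~\ref{runs}(b), they belong to the
same run as $b$. The point $x$ lies between them and $b$, and hence in $O$. By
symmetry and density, $\overline O=\{|h|\le1\}$.
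\end{proof}

\subsection{Assembling the Normal Spaces}

\begin{proof}[Proof of Theorem~\ref{lags}]
If $\Lambda=\R^n$, take $V=\{0\}$. Otherwise let
$\rho=\dist(0,\R^n\setminus\Lambda)$, and choose $v_j\notin\Lambda$ converging to
a point $v$ with $\|v\|=\rho$. Let $V$ be the span of $Kv$, and put
\[
\sigma(x)=\max_{k\in K}\langle x,kv\rangle .
\]
This is a seminorm with kernel $V^\perp$.

Let $\xi$ be any principal point, with its space $N$ and its set $O$. Choose $k_j$
to maximize $\langle\xi,kv_j\rangle$. Differentiation along $\mathfrak k$ shows
that $k_jv_j\in N$. A subsequence converges to a point $v'\in N\cap Kv$ with
$\langle\xi,v'\rangle=\sigma(\xi)$. Since $k_jv_j\notin\overline O$,
Lemma~\ref{strip} shows that $\overline O$ is a strip. It contains $B_N(0,\rho)$,
and $v'$ is not interior to it. Consequently
\begin{equation}\label{section}
\overline O=\{x\in N:\ |\langle x,v'\rangle|\le\rho^2\}.
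\end{equation}
Apply this to $x=\xi$. We find that $\sigma(\xi)\le\rho^2$ implies
$\xi\in\Lambda$, and that $\xi\in\inter\Lambda$ implies $\sigma(\xi)\le\rho^2$.
Principal points are dense, and $\Lambda$ is the closure of its interior. Hence
\[
\Lambda=\{x\in\R^n:\ \sigma(x)\le\rho^2\}.
\]

It remains to show that $V$ is radial. Assume that $\dim V\ge2$. By
\eqref{section}, the subspace $N\cap(v')^\perp$ lies in $\Lambda$, and hence in
$V^\perp$. So the tangent space $N^\perp=\mathfrak k\xi$ contains
$V\cap(v')^\perp$. Write $\xi=(x,w)\in V\times V^\perp$. A tangent vector $A\xi$
lies in $V$ exactly when $Aw=0$. Therefore the orbit of $x$ under the stabilizer
of $w$ has dimension $\dim V-1$. It is open and closed in the connected sphere of
$V$ through $x$, and so equals that sphere. By density of the principal points
and compactness of $K$, the same holds for every $(x,w)$.

Thus $V$ is radial, and $Kv$ is the sphere of radius $\rho$ in $V$; the latter
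also holds when $\dim V=1$. It follows that $\sigma(x,w)=\rho\|x\|$, which gives
the stated form of $\Lambda$.
\end{proof}

\section{Random Fields over Space cross Time and over Convex Domains}\label{fields}

For $K=O(n)$, the radial subspaces are $\{0\}$ and $\R^n$. For
$K=O(d)\times O(d')$, they are $\{0\}$ and the two factors. Theorem~\ref{main}
therefore specializes as follows.

\begin{corollary*}
(a) Let $D\subset\R^n$ be open and nonempty. All continuous isotropic correlation
functions on $D$ extend to $\R^n$ if and only if $D$ is a dense subset of an open
ball, or $D^{1/j}$ contains a ball of radius $j$ for every $j$.

(b) Let $d,d'\ge1$, and let $D\subset\R^d\times\R^{d'}$ be open and nonempty. All
continuous multiradial correlation functions on $D$ extend if and only if $D$
fills $B\times\R^{d'}$, $\R^d\times B'$ or $\R^d\times\R^{d'}$, where $B$ and $B'$
are open balls.
\end{corollary*}

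Thus, for $n\ge2$, cubes, spherical shells, infinite layers and unions of two
disjoint balls all carry isotropic Gaussian fields that are not restrictions of
stationary fields on $\R^n$. Part (b) gives a negative answer to the question of
\citet{porcu} on the product of two balls. It also shows that their theorem on a
ball cross time does not survive the restriction to a bounded time interval.

When extension fails, one may still hope for it at short lags. For bounded convex
domains the answer is as follows.

\begin{theorem}\label{radius}
Let $n\ge2$, let $D\subset\R^n$ be nonempty, bounded, open and convex, and let
$0<r\le\diam D$. The following are equivalent.

(a) Every member of $\cP(D,K)$ agrees with a member of $\cP(\R^n,K)$ at all lags
in $U(D)$ of length less than $r$.

(b) $K$ is transitive on the unit sphere, and $D$ contains an open ball of
diameter $r$.
\end{theorem}

\begin{proof}
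Theorem~\ref{KR} shows that (b) implies (a). Assume (a). Then
$\Ext(\Lambda,\Lambda_0)$ holds with $\Lambda=\overline{U(D)}$ and $\Lambda_0$ a
small closed ball. Since $\Lambda$ is bounded, Lemma~\ref{lattice} gives
$\dim N\le1$. So a principal orbit is open in its sphere, and $K$ is transitive.

Suppose that $D$ contains no open ball of diameter $r$. Choose a centered ball $B$
of diameter less than $r$, and $\varepsilon>0$, such that no translate of $B$ lies
in the closure of the convex set $D^\varepsilon$. The transform $\widehat{1_B}$ is
a Bessel function of order $n/2$ divided by a power. Its zeros in $\mathbb C^n$
are simple and form the quadrics $\sum_i\zeta_i^2=\lambda_j^2$, with
$0<\lambda_1<\lambda_2<\cdots$. Let $S_j$ be the real sphere of radius
$\lambda_j$.

We use an argument familiar from the Pompeiu problem \citep{brown}. Let
$u\in L^2(D^\varepsilon)$, and suppose that $\widehat u$ vanishes on every $S_j$.
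Then it vanishes on the complex quadrics, so $\widehat u/\widehat{1_B}$ is entire.
By the asymptotics of Bessel functions, within a fixed distance of any
$\xi\in\R^n$ there is a real point where $|\widehat{1_B}|$ exceeds a constant times
$(1+\|\xi\|)^{-(n+1)/2}$. Under such a lower bound, the division theorem of
Ehrenpreis states that an entire quotient is the transform of a compactly
supported distribution \citep[Section~16.3]{hormander}. So $u=1_B*\nu$ with $\nu$
compactly supported. Convex hulls of supports add under convolution
\citep[Theorem~4.3.3]{hormander}. Since no translate of $B$ fits, $u=0$.

It follows that finite sums
$H(x)=\sum_j\int_{S_j}g_j(\xi)\e^{-\ii\langle x,\xi\rangle}$, with continuous $g_j$
and integration against surface measure, are dense in $L^2(D^\varepsilon)$. Choose
one with $\int_{D^\varepsilon}|1-H|^2\le|B|/4$. Write
$\int u=\int u(1-H)+\int uH$ and apply the Cauchy--Schwarz inequality. We obtain
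constants $C$ and $j_0$ such that
\[
Q(u)=\frac{|B|}2\|u\|_2^2+C\sum_{j\le j_0}\int_{S_j}|\widehat u|^2
-\Big|\int u\Big|^2\ge0,\qquad u\in C_c^\infty(D^\varepsilon).
\]
This is the form of a radial distribution. Its smoothing $\varphi$ is positive
definite on $D$. But the transform of $\eta*1_B$ vanishes on each $S_j$, so
$Q(\eta*1_B)\le|B|^2/2-|B|^2<0$. By \eqref{smooth}, $\varphi$ is not positive
definite on $B$. All lags of $B$ lie in $U(D)$ and are shorter than $r$, which
contradicts (a).
\end{proof}

\subsection{A worked example}

For isotropy on a square, the volume comparison in the proof of
Theorem~\ref{main} already gives an explicit counterexample. Let $D$ be the open
unit square. Let $A$ be the centered disc of radius $0.1$, and let
$g=1_A*1_A/|A|$ be the circular correlation model with range $0.2$. For points
$x_j\in D$, the Cauchy--Schwarz inequality applied to $\sum_ja_j1_A(\cdot-x_j)$ on
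$D^{0.1}$ gives
\[
\sum_{j,l}a_j\overline{a_l}\,g(x_j-x_l)
\ge\frac{|A|}{|D^{0.1}|}\Big|\sum_ja_j\Big|^2,
\qquad
\frac{|A|}{|D^{0.1}|}=\frac{0.01\pi}{1.4+0.01\pi}>0.0219 .
\]
Hence $\varphi=(g-0.021)/0.979$ is an isotropic correlation function on the
square. A disc $B$ of diameter $\sqrt2$ has the same distances as the square, and
\[
\iint_{B\times B}\big(g(x-y)-0.021\big)\dd x\dd y
\le|A||B|-0.021\,|B|^2=-0.001\,|B|^2 .
\]
So $\varphi$ has no positive definite extension to the plane. By
Theorem~\ref{radius}, every continuous isotropic correlation function on the unit
square agrees with a planar one at distances less than $1$, and the number $1$
cannot be increased.

\end{document}
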